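\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\A}{\mathsf A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Minimax Learning of Channels for Quadratic Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well linear channels separating two centered Gaussian classes can be learned when both covariance matrices are unknown. Every learning rule is allowed, and the worst case is taken over all covariance pairs with a given, arbitrary generalized spectrum. Suppose there are $n$ pixels, $p$ channels, and $N_1,N_2$ training images. For $n\ge N_2+p$, we find the exact finite-sample minimax value of every continuous increasing function of the channelized determinant ratio. One rule attains it for all spectra: a sample Fukunaga--Koontz transform on at most $N_1+N_2+p$ pixels. When $n,N_1,N_2$ grow proportionally and $p=o(n)$, we obtain the sharp limit on the variance ratio that learned channels can reach, both for $N_2<n$ and for $N_2>n$. For a random signal in an unknown background, this yields the minimax Jeffreys divergence and area under the ROC curve. It also shows that the phase transition of spiked Fisher matrices limits every method of learning channels. The proofs rest on an explicit least favorable prior and a monotonicity property of a gradient flow on the Grassmannian.
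\end{abstract}

\section{Introduction}

Two classes of images with a common mean can still be told apart by their covariance matrices $K_1$ and $K_2$. A channelized quadratic observer does this after compressing the image $g\in\R^n$ to
\[
v=Tg,
\]
where $T$ is a $p\times n$ matrix of rank $p<n$. Put $C_a(T)=TK_aT^\top$ for $a=1,2$. For Gaussian classes, the quality of $T$ is determined by the eigenvalues $\theta_1(T)\ge\dots\ge\theta_p(T)$ of $C_2(T)^{-1}C_1(T)$. These depend only on the row space of $T$, which is a point of the Grassmannian $\Gr(p,n)$. Two standard figures of merit are
\begin{equation}\label{merit}
J(T)=\sum_{j=1}^p\Big(\theta_j+\frac1{\theta_j}-2\Big),\qquad
D(T)=\frac{\det C_1(T)}{\det C_2(T)}=\prod_{j=1}^p\theta_j .
\end{equation}
The first is the Jeffreys divergence, normalized as in \cite{TKJ}. If a class 1 image is a class 2 background plus an independent Gaussian signal, then $\frac12\log D(T)$ is the mutual information between the signal and $v$.

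Talwar, Kupinski and Jalilzadeh \cite{TKJ} optimize $J$ on the Grassmannian with high-dimensional, low-sample-size (HDLSS) imaging in mind. Their gradients are computed from shrunken sample covariances. They prove convergence to stationarity when the gradient errors decay or are small relative to the gradient. A fixed training set need not meet either condition, and so a statistical question remains. \emph{Given the training set, how good a channel can any method find, and which method finds it?} We answer this question in the minimax sense, with exact constants and with no sparsity assumption.

\subsection{Related work}

With known covariances and equal means, the optimal channels are extreme eigenvectors of $K_2^{-1}K_1$ \cite{KadotaShepp,FK}. This is the Fukunaga--Koontz (FK) transform. Kupinski and Clarkson \cite{KC} developed channelized quadratic observers for imaging, and Chen and Kortje \cite{ChenKortje} give constructions for unequal means. These works optimize population criteria.

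For estimated covariances, Aoshima and Yata \cite{AY} give sufficient conditions for consistent quadratic classification without sparsity. Cai and Zhang \cite{CZ} prove impossibility results for unstructured models, and minimax rates up to logarithmic factors for sparse ones. Wang, Wu and Yao \cite{WWY} find phase boundaries for rare and weak signals. These results concern rates of classification error and do not identify the best learnable channel.

Random matrix theory describes the sample FK transform itself. Its limiting spectrum is studied in \cite{Wachter,ZBY}. Nadakuditi and Silverstein \cite{NS} and Wang and Yao \cite{WY} locate the signal strength at which a sample eigenvalue separates from the bulk. Johnstone and Onatski \cite{JO} analyze likelihood ratios of the eigenvalues below that threshold. Related out-of-sample formulas are due to Reed, Mallett and Brennan \cite{RMB} and, for one covariance matrix, to Ledoit and P\'ech\'e \cite{LP}.

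The two-sample results concern methods that are equivariant under all invertible linear maps. Shrinkage toward the identity is not such a method. The Hunt--Stein theorem does not justify a restriction to equivariant methods either, because the general linear group is not amenable. In covariance estimation the best equivariant rule indeed fails to be minimax \cite{JS}.

We therefore construct a least favorable prior directly. This strategy goes back to Giri, Kiefer and Stein \cite{GKS}. Kiefer and Schwartz \cite{KS} had the idea of constraining precision matrices so that a classical invariant procedure becomes Bayes. Channels on which one class has no training variance are related to the data piling directions of Ahn and Marron \cite{AM}. Our asymptotic calculations use Gordon's inequality \cite{Gordon} and the Gaussian resolvent method \cite{PS}. We know of no earlier exact minimax theorem for the two-sample generalized eigenproblem.

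\subsection{Contribution}

Fix the eigenvalues of $K_2^{-1}K_1$, so that the best performance with known covariances is fixed. We prove the following.
\begin{itemize}
\item \textbf{A Bound for Every Rule:} Under an explicit prior, a leading eigenspace of a weighted difference of sample covariances stochastically dominates every learned channel in the value of $D$ (Theorem~\ref{th:bayes}).
\item \textbf{Exact HDLSS Solution:} For every spectrum and all $n\ge N_2+p$, the minimax law of $D$ is that of a ratio of two principal minors of a randomly rotated diagonal matrix. One rule with no tuning parameters attains it (Theorem~\ref{th:exact}).
\item \textbf{Sharp Proportional Limit:} An explicit number $\theta^*$ bounds the variance ratio that any rule with $p=o(n)$ can guarantee, and the same rule attains it (Theorem~\ref{th:limit}). When $N_2>n$, attainment in all $p$ channels is proved for spectra whose top $p$ eigenvalues are asymptotically equal. This is no restriction for $p=1$.
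\item \textbf{Detection Performance:} For a random signal in an unknown background, we obtain the minimax Jeffreys divergence and area under the ROC curve (AUC) in Corollary~\ref{cor}.
\end{itemize}

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:alg} gives the algorithm and the prior. Sections~\ref{sec:exact} and~\ref{sec:limit} contain the finite-sample and asymptotic theories. Section~\ref{sec:imaging} works out their consequences for detection.

\section{Mathematical preliminaries}\label{sec:prelim}

The training set consists of matrices $X_a\in\R^{n\times N_a}$, where $N_a\ge1$. All columns are independent, and those of $X_a$ have law $N(0,K_a)$ with $K_a\succ0$. Write $\tilde K_a=X_aX_a^\top/N_a$ and
\[
\theta(t)=\frac{t^\top K_1t}{t^\top K_2t},\qquad
\tilde\theta(t)=\frac{t^\top\tilde K_1t}{t^\top\tilde K_2t}.
\]
We identify $T$ with its row space, so that $\theta_1(T)$ and $\theta_p(T)$ are the extremes of $\theta$ on $T$. When $N_2\ge n$, the eigenvalues of $\tilde K_2^{-1}\tilde K_1$ are denoted by $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$.

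The compression of a symmetric matrix $A$ to a subspace $W$ is $A_W=Q^\top AQ$, where the columns of $Q$ are an orthonormal basis of $W$. A \emph{leading $q$-space} of $A$ is the span of orthonormal eigenvectors for its $q$ largest eigenvalues, with ties broken in any way.

\begin{definition}(Spectral Class)
For $\lambda_1\ge\dots\ge\lambda_n>0$, let $\mathcal P(\lambda)$ be the set of pairs $(K_1,K_2)$ for which $K_2^{-1}K_1$ has eigenvalues $\lambda$. Put $\Lambda=\diag(\lambda)$, and let $\lambda^{[m]}=(\lambda_{n-m+1},\dots,\lambda_n)$ list the $m$ smallest eigenvalues.
\end{definition}

\begin{definition}(Learning Rule)
A rule $\hat T$ is a measurable, possibly randomized map from training sets to $\Gr(p,n)$. It may depend on $\lambda$.
\end{definition}

We use five standard facts.
\begin{itemize}
\item[(F1)] For invertible $L$, the substitution $g\mapsto Lg$, $t\mapsto L^{-\top}t$ preserves $\theta(t)$, $\tilde\theta(t)$ and $X_a^\top t$. Statements about these quantities may therefore be proved for the pair $(\Lambda,I)$.
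\item[(F2)] (Interlacing) The generalized eigenvalues $\mu_1\ge\dots\ge\mu_m$ of a pair restricted to an $m$-dimensional subspace satisfy $\lambda_{n-m+i}\le\mu_i\le\lambda_i$.
\item[(F3)] (Jacobi) If $K\succ0$ and $W=T^\perp$, then $\det K_T=\det K\,\det (K^{-1})_W$.
\item[(F4)] (\cite{DS}) An $L$-Lipschitz function of a standard Gaussian vector is within $x$ of its mean except with probability $2e^{-x^2/(2L^2)}$. For a standard Gaussian $n\times N$ matrix $Z$, each of the bounds $\|Z\|\le\sqrt N+\sqrt n+x$ and $\min_{\|t\|=1}\|Z^\top t\|\ge\sqrt N-\sqrt n-x$ fails with probability at most $e^{-x^2/2}$.
\item[(F5)] (\cite{Gordon}) Let $\mathcal X_{ij},\mathcal Y_{ij}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\E(\mathcal X_{ij}-\mathcal X_{i'j'})^2\le\E(\mathcal Y_{ij}-\mathcal Y_{i'j'})^2$, with equality whenever $i=i'$. Then $\E\max_i\min_j\mathcal X_{ij}\le\E\max_i\min_j\mathcal Y_{ij}$.
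\end{itemize}

\subsection{Assumptions}

Sections~\ref{sec:alg} and~\ref{sec:exact} need no further hypotheses. The asymptotic results use the following ones, in which $\lambda,p,N_1,N_2$ may all vary with $n$.

\begin{assumption}\label{as:prop}(Proportional Growth)
As $n\to\infty$, we have $n/N_a\to\gamma_a\in(0,\infty)$ with $\gamma_2\ne1$, and $p=o(n)$. All $\lambda_i$ lie in $[1/M,M]$ for a fixed $M$.
\end{assumption}

This does not bound the condition number of either covariance matrix. The next assumption is used only to show that all $p$ channels reach the limit together.

\begin{assumption}\label{as:edge}(Top of the Spectrum)
If $\gamma_2<1$, then $\lambda_1-\lambda_p\to0$.
\end{assumption}

It holds when $p=1$. It also holds for every $p=o(n)$ if the empirical distribution of $\lambda$ converges and $\lambda_1$ tends to the right end of the limiting support. An example is a pair of circulant covariances whose power spectra have a fixed continuous positive ratio.

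Below, $c$ and $C$ are positive constants depending only on $M,\gamma_1,\gamma_2$ unless stated otherwise. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $e^{-c'n}$ for large $n$. The exponent $c'>0$ may depend on fixed tolerances such as $\epsilon$, but not on the pair in $\mathcal P(\lambda)$.

\section{Algorithm Design and a Least Favorable Prior}\label{sec:alg}

Algorithm~\ref{alg} looks for directions in which class 1 has large variance relative to class 2. Exchanging the classes gives the corresponding rule, and the corresponding theorems, for the other end of the spectrum.

\begin{algorithm}[htbp]
\caption{Truncated Sample Fukunaga--Koontz Transform}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} Training images $X_1,X_2$ and number of channels $p$
\STATE Keep the first $m=\min\{n,N_1+N_2+p\}$ pixels
\IF{$m\ge N_2+p$}
\STATE $k\leftarrow m-N_2-p$
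\STATE Return the subspace of $\R^m$ orthogonal to all class 2 images and to the first $k$ class 1 images
\ELSE
\STATE Return the span of $p$ leading generalized eigenvectors of $(\tilde K_1,\tilde K_2)$
\ENDIF
\end{algorithmic}
\end{algorithm}

Null vectors of $\tilde K_2$ count as eigenvectors with eigenvalue $+\infty$. In the first branch they span at least $p$ dimensions, and the class 1 images serve only to break the tie in a way that respects (F1). The symbols $m$ and $k$ keep these meanings in our theorems.

\subsection{A Monotone Flow on the Grassmannian}

The following lemma is the main tool. It shows that a whole family of posterior expectations increases along a single Riemannian gradient flow.

\begin{lemma}\label{lem:flow}
Let $A,B$ be symmetric $n\times n$ matrices. Let $\A=UAU^\top$, where $U$ has density proportional to $\exp(\tr B\A)$ with respect to Haar measure on $O(n)$. Let $\Psi$ be a $C^1$ function on a neighborhood of the $q\times q$ compressions of $A$. Suppose that $\Psi$ is invariant under orthogonal conjugation and that $\nabla\Psi\succeq0$. Then every leading $q$-space of $B$ maximizes $f(W)=\E\Psi(\A_W)$ over $\Gr(q,n)$.
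\end{lemma}

\begin{proof}
Let $Q$ be an orthonormal basis of $W$ and put $\Pi=I-QQ^\top$. The gradient flow of $\frac12\tr B_W$ is $\dot Q=\Pi BQ$, and its solution spans $e^{sB}W$ at time $s$ (see \cite{HM}). We show that $\dot f\ge0$ at every $W$.

Let $y_1,\dots,y_q\in W$ be orthonormal eigenvectors of the compression $\A_W$. Reversing the sign of any $y_j$ fixes $\A_W$. By invariance, $\nabla\Psi(\A_W)$ is therefore diagonal in this basis, with entries $\psi_j\ge0$. Differentiation gives
\begin{equation}\label{fdot}
\dot f=2\sum_{j=1}^q\E[\psi_j\xi_j],\qquad \xi_j=y_j^\top B\,\Pi\A y_j .
\end{equation}

Write $\E_0$ for expectation when $U$ is Haar distributed. Under this law we may write $\A=O\A'O^\top$. Here $\A'$ is a copy of $\A$, and $O$ is independent and uniform among the orthogonal maps that fix $W^\perp$ pointwise. Choose eigenvectors $y_j'$ of $\A'_W$ measurably and take $y_j=Oy_j'$. Then $\psi_j$ depends only on $\A'$.

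Fix $j$ and replace $O$ by $O(I-2y_j'y_j'^\top)$. Conditionally on $\A'$, this preserves the law of $O$. It sends $y_j$ to $-y_j$, and it sends $\A$ to
\[
(I-2y_jy_j^\top)\A(I-2y_jy_j^\top)=\A-2(y_jz^\top+zy_j^\top),\qquad z=\Pi\A y_j .
\]
Thus $\xi_j$ changes sign and $\tr B\A$ decreases by $4\xi_j$. Averaging over the two configurations gives
\[
\E_0\big[\psi_j\xi_je^{\tr B\A}\big]
=\tfrac12\E_0\big[\psi_je^{\tr B\A}\,\xi_j(1-e^{-4\xi_j})\big]\ge0 .
\]
Hence every term of \eqref{fdot} is nonnegative.

Let $W_*$ be a leading $q$-space. If the $q$th and $(q+1)$th eigenvalues of $B$ differ, then $e^{sB}W\to W_*$ as $s\to\infty$ for a dense set of $W$. By continuity, $f\le f(W_*)$ everywhere. In general, add $\epsilon$ times the projector onto $W_*$ to $B$, and let $\epsilon\downarrow0$.
\end{proof}

\subsection{A Bound for Every Learning Rule}

For $\tau\ge0$, let $\pi_\tau$ be the law of the pair
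\begin{equation}\label{prior}
K_1=U(I+\tau\Lambda)U^\top,\qquad K_2=U(\Lambda^{-1}+\tau I)U^\top,
\end{equation}
with $U$ Haar distributed. This pair lies in $\mathcal P(\lambda)$, and both matrices have condition number at most $\lambda_1/\lambda_n$. It is chosen so that
\begin{equation}\label{precision}
K_1^{-1}+\tau K_2^{-1}=I .
\end{equation}

\begin{theorem}\label{th:bayes}(Stochastic Optimality)
Let $T_\tau$ be a rule that selects a leading $p$-space of $\tau X_1X_1^\top-X_2X_2^\top$. Under the prior $\pi_\tau$, every rule $\hat T$ satisfies
\[
\Prob\big(D(\hat T)\ge x\big)\le\Prob\big(D(T_\tau)\ge x\big)\qquad\text{for all }x .
\]
\end{theorem}

\begin{proof}
Put $\A=-K_2^{-1}$ and $B=\frac12(X_2X_2^\top-\tau X_1X_1^\top)$. The determinants of $K_1$ and $K_2$ do not depend on $U$. By \eqref{precision}, the posterior density of $U$ is therefore proportional to $\exp(\tr B\A)$. With $W=T^\perp$, (F3) gives
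\[
D(T)=\det\Lambda\;\frac{\det(I+\tau\A_W)}{\det(-\A_W)} .
\]
Both matrices in the fraction are positive definite, and the right side increases with each eigenvalue of $\A_W$. Lemma~\ref{lem:flow} thus applies, with $q=n-p$, to $\phi(D(T))$ for any nondecreasing $C^1$ function $\phi$. The space $T_\tau^\perp$ is a leading $q$-space of $B$, so $T_\tau$ maximizes the posterior mean of $\phi(D(T))$. Average over the data and the randomization, and let $\phi$ decrease to the indicator of $[x,\infty)$.
\end{proof}

It remains to choose $\tau$ so that $T_\tau$ performs like Algorithm~\ref{alg}. When $n\ge N_2+p$ we take $\tau=0$. When $N_2>n$ we take $\tau=N_2/(\ell N_1)$, with $\ell$ just below the typical value of $\tilde\lambda_1$.

\section{Exact Minimaxity in the HDLSS Regime}\label{sec:exact}

Throughout this section $n\ge N_2+p$. For $\mu\in(0,\infty)^m$, let $\Delta_j(\mu)$ be the $j$th leading principal minor of $U\diag(\mu)U^\top$, where $U$ is Haar distributed on $O(m)$ and $\Delta_0=1$. We first compute the performance of the algorithm.

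\begin{lemma}\label{lem:law}
Suppose the retained pixels have generalized spectrum $\mu$. For the output $T$ of Algorithm~\ref{alg}, the variable $D(T)$ has the law of $\Delta_{k+p}(\mu)/\Delta_k(\mu)$. For fixed $U$, this ratio is nondecreasing in each $\mu_i$.
\end{lemma}

\begin{proof}
By (F1), take the pair $(\diag\mu,I)$ on $\R^m$. Then $\ker X_2^\top$ is a uniform subspace of dimension $k+p$. In a uniformly chosen orthonormal basis of it, the restricted pair is $(S,I)$, where $S$ is distributed as the leading block of order $k+p$ of $U\diag(\mu)U^\top$.

In this basis the $k$ class 1 images project to $S^{1/2}Z$, with $Z$ standard Gaussian and independent of $S$. So $T$ is spanned by the columns of $S^{-1/2}Q$, where $Q$ is an orthonormal basis of $\ker Z^\top$. It follows that
\[
D(T)=1/\det(Q^\top S^{-1}Q).
\]
The law of $S$ is orthogonally invariant, so we may replace $Q$ by the last $p$ coordinate vectors. Then (F3) gives the ratio of minors. The displayed expression increases with $S$ in the positive semidefinite order, which proves the last claim.
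\end{proof}

Next we show that the pixels discarded by the algorithm can be made useless to every rule. The argument averages over shears, as in the classical reduction by the triangular group \cite{JS,GKS}.

\begin{lemma}\label{lem:mask}
Suppose $n>m=N_1+N_2+p$, and let $\pi$ be a prior on $\mathcal P(\lambda^{[m]})$. There are priors $\pi^\eta$ on $\mathcal P(\lambda)$, indexed by $\eta>0$, with the following property. For each rule $\hat T$ on $\R^n$ there is a rule $\hat T'$ on $\R^m$ such that, as $\eta\downarrow0$, the law of $(\theta_j(\hat T))_j$ under $\pi^\eta$ converges weakly to the law of $(\theta_j(\hat T'))_j$ under $\pi$.
\end{lemma}

\begin{proof}
Draw $(K_1',K_2')$ from $\pi$, and independently draw a standard Gaussian $(n-m)\times m$ matrix $\Gamma$. Put $K_1''=\diag(\lambda_1,\dots,\lambda_{n-m})$ and $K_2''=I$. An image of class $a$ is
\[
g=(y,\ \Gamma y+\eta z),\qquad y\sim N(0,K_a'),\quad z\sim N(0,K_a''),
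\]
with $y,z$ independent. The map $(y,z)\mapsto g$ is invertible, so this defines a prior $\pi^\eta$ on $\mathcal P(\lambda)$.

Collect the training values of $y$ and $z$ in matrices $Y$ and $Z$. Almost surely $Y$ has full column rank. Put $Y^+=(Y^\top Y)^{-1}Y^\top$ and $\Gamma'=\Gamma+\eta ZY^+$. The training set is then $(Y,\Gamma'Y)$. Write the output of $\hat T$ as a block matrix $(T_1,T_2)$ and put $T'=T_1+T_2\Gamma'$. Then
\begin{equation}\label{masked}
C_a(\hat T)=(T'-\eta T_2ZY^+)K_a'(T'-\eta T_2ZY^+)^\top+\eta^2T_2K_a''T_2^\top .
\end{equation}
Given $(K_1',K_2',Y,Z)$, the matrix $\Gamma'$ is standard Gaussian plus a shift that tends to zero. At a vanishing cost in total variation, we may therefore take $\Gamma'$ standard Gaussian and independent of these variables. Under this law, which does not involve $\eta$, the matrix $T'$ is a randomized function of $Y$. Moreover, \eqref{masked} converges almost surely to $T'K_a'T'^\top$.

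It remains to check that $T'$ has rank $p$, so that it defines the rule $\hat T'$. After row operations, the first rows of $T_2$ vanish and its other rows are linearly independent. The corresponding first rows of $T'$ are then independent, since $(T_1,T_2)$ has rank $p$. The restriction of $\Gamma'$ to the $p$-dimensional space $\ker Y^\top$ is still standard Gaussian given the training set. Hence each later row of $T'$, given the preceding ones, has a density on a $p$-dimensional affine space. It almost surely avoids their span, whose dimension is less than $p$.
\end{proof}

\begin{theorem}\label{th:exact}(Exact Minimax Value)
Let $n\ge N_2+p$. For every spectrum $\lambda$ and every continuous nondecreasing $\phi:(0,\infty)\to\R$,
\[
\sup_{\hat T}\ \inf_{(K_1,K_2)\in\mathcal P(\lambda)}\E\,\phi\big(D(\hat T)\big)
=\E\,\phi\!\left(\frac{\Delta_{k+p}(\lambda^{[m]})}{\Delta_k(\lambda^{[m]})}\right),
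\]
where $m=\min\{n,N_1+N_2+p\}$ and $k=m-N_2-p$. Algorithm~\ref{alg} attains the supremum.
\end{theorem}

\begin{proof}
By (F2), the spectrum of the retained pixels dominates $\lambda^{[m]}$ coordinatewise. Lemma~\ref{lem:law} shows that the algorithm achieves at least the right side for every pair.

For the reverse inequality, work in dimension $m$ with spectrum $\lambda^{[m]}$ and prior $\pi_0$. The algorithm returns a subspace of $\ker X_2^\top$, which is a leading $p$-space of $-X_2X_2^\top$. By Theorem~\ref{th:bayes} and Lemma~\ref{lem:law}, the prior average of $\E\phi(D)$ is at most the right side for every rule. This settles the case $m=n$. If $m<n$, apply Lemma~\ref{lem:mask} with $\pi=\pi_0$, noting that $\phi(D)$ is a bounded continuous function of $(\theta_j)\in[\lambda_n,\lambda_1]^p$.
\end{proof}

\begin{remark}
The value does not depend on $N_1$ once $N_1\ge n-N_2-p$. Beyond that point, even knowing $K_1$ exactly would not help, since $K_1=I$ under $\pi_0$. When $m<n$, the value does not depend on the $n-m$ largest eigenvalues, although the maximizer of $D$ for known covariances is built from the largest ones.
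\end{remark}

\section{Sharp Limits in Proportional Dimension}\label{sec:limit}

Assumption~\ref{as:prop} is in force in this section. We begin by defining the limiting variance ratio, which is computed directly from the finite spectrum.

\begin{definition}\label{def:star}(Learnable Variance Ratio)
\begin{itemize}
\item[(i)] For $\mu\in(0,\infty)^m$ and $\beta\in(0,1)$, let $h(\mu,\beta)$ be the positive solution $\theta$ of
\begin{equation}\label{hdef}
\frac1m\sum_{i=1}^m\frac{\theta}{(1-\beta)\mu_i+\beta\theta}=1 .
\end{equation}
If $\gamma_2>1$, put $\theta^*=h(\lambda^{[m]},N_2/m)$.
\item[(ii)] For a probability vector $\omega\in\R^n$ and $\ell>0$, let
\begin{equation}\label{Fdef}
F(\omega,\ell)=\sqrt{\frac{\omega\cdot\lambda}{\ell}}+\sum_{i=1}^n\sqrt{\omega_i\Big(\frac{\lambda_i}{\ell N_1}+\frac1{N_2}\Big)} .
\end{equation}
If $\gamma_2<1$, let $\ell^*$ solve $\max_\omega F(\omega,\ell)=1$, let $\omega^*$ be the maximizer at $\ell^*$, and put $\theta^*=\omega^*\cdot\lambda$.
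\end{itemize}
\end{definition}

The left side of \eqref{hdef} increases in $\theta$ and decreases in each $\mu_i$. So $h$ is well defined, lies between the extreme $\mu_i$, and increases in each $\mu_i$. The same equation appears in Newman's work on Lyapunov exponents \cite{Newman}.

In (ii), $\max_\omega F$ decreases strictly from $\infty$ to $\sqrt{n/N_2}<1$, and $F$ is strictly concave in $\omega$. Hence $\ell^*$ and $\omega^*$ are unique. From \eqref{Fdef} we have $1/M\le\ell^*\le C$, and
\begin{equation}\label{slope}
-C\le\partial_\ell F(\omega,\ell)\le-c\qquad\text{for }|\ell-\ell^*|\le1/(2M).
\end{equation}
The square root is strongly concave on $[1/M,M]$. Combining this with $F((\omega+\omega^*)/2,\ell^*)\le1$ gives
\begin{equation}\label{growth}
F(\omega,\ell^*)\le1-c(\omega\cdot\lambda-\theta^*)^2 .
\end{equation}

\subsection{Training Variance and True Variance}

The next lemma relates the training variances of every direction to its true variances.

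\begin{lemma}\label{lem:gordon}
Let $(K_1,K_2)=(\Lambda,I)$ and fix $\epsilon>0$. W.h.p., for every unit vector $t$ there is a probability vector $\omega$ with $|\omega\cdot\lambda-\theta(t)|\le\epsilon$ such that, for all $b\in\R^2$,
\begin{multline}\label{gordon}
b_1\Big(\|X_1^\top t\|-\sqrt{N_1\,\omega\cdot\lambda}\Big)+b_2\Big(\|X_2^\top t\|-\sqrt{N_2}\Big)\\
\le\sum_i\sqrt{\omega_i(b_1^2\lambda_i+b_2^2)}+\epsilon\sqrt n\,\|b\| .
\end{multline}
\end{lemma}

\begin{proof}
Take $\|b\|=1$, and write $X_1=\Lambda^{1/2}Z_1$ and $X_2=Z_2$ with $Z_a$ standard Gaussian. W.h.p.\ $\|Z_a\|\le C\sqrt n$. On this event, rounding the $\lambda_i$ to a grid of mesh $\zeta$ changes each term by $O(\zeta\sqrt n)$. We may thus assume that $\lambda$ takes a bounded number of values.

Group the coordinates by these values. If block $j$ has size $n_j$ and $t$ has norm $\rho_j$ on it, put $\omega_i=\rho_j^2/n_j$ on that block. Every term of \eqref{gordon} is then $C\sqrt n$-Lipschitz in $(t,b)$. It therefore suffices to treat a finite net of values of $(\rho,b)$, whose size does not grow with $n$.

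For fixed $\rho$, the vector $t$ ranges over a product of spheres, on which $\theta=\|\Lambda^{1/2}t\|^2=\omega\cdot\lambda$ is constant. For unit vectors $u_a\in\R^{N_a}$ and independent standard Gaussian vectors $g_a,h_a$, put
\begin{align*}
\mathcal X&=b_1t^\top\Lambda^{1/2}Z_1u_1+b_2t^\top Z_2u_2,\\
\mathcal Y&=b_1\big(g_1^\top\Lambda^{1/2}t+\sqrt\theta\,h_1^\top u_1\big)+b_2\big(g_2^\top t+h_2^\top u_2\big).
\end{align*}
When $\|x\|=\|x'\|$ and $\|u\|=\|u'\|=1$, expansion gives
\[
\|xu^\top-x'u'^\top\|_F^2\le\|x-x'\|^2+\|x\|^2\|u-u'\|^2,
\]
with equality if $x=x'$. So (F5) applies, where we maximize over $t$ and over the $u_a$ with $b_a\ge0$, and minimize over the other $u_a$. Since $\E\|h_a\|=\sqrt{N_a}+O(1)$, it yields
\[
\E\max_t\sum_ab_a\|X_a^\top t\|\le b_1\sqrt{N_1\theta}+b_2\sqrt{N_2}+\sum_i\sqrt{\omega_i(b_1^2\lambda_i+b_2^2)}+O(1).
\]
The maximum on the left is $C$-Lipschitz in $(Z_1,Z_2)$, so (F4) completes the proof.
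\end{proof}

\begin{lemma}\label{lem:null}
Consider a pair on $\R^m$ with spectrum $\mu\in[1/M,M]^m$, where $m$ is proportional to $n$. Suppose $k_1+k_2=m-o(m)$ and that $\beta=k_2/m$ stays away from $0$ and $1$. Fix $\epsilon>0$, and draw $k_a$ images from class $a$. W.h.p., every $t\ne0$ orthogonal to all of them satisfies $|\theta(t)-h(\mu,\beta)|\le\epsilon$.
\end{lemma}

\begin{proof}
Constants here may depend on the bounds for $\beta$. Use (F1), and apply Lemma~\ref{lem:gordon} in dimension $m$ with tolerance $\zeta$. Put $\theta=\omega\cdot\mu$ and $q_i=(1-\beta)\mu_i/\theta+\beta$, so that $\sum_i\omega_iq_i=1$. The choice $b=-(\sqrt{(1-\beta)/\theta},\sqrt\beta)$ gives
\[
\sum_i\sqrt{\omega_iq_i}\ge\sqrt{(1-\beta)k_1}+\sqrt{\beta k_2}-C\zeta\sqrt m=(1-C\zeta-o(1))\sqrt m .
\]
Hence $\sum_i(\sqrt{\omega_iq_i}-m^{-1/2})^2\le C\zeta$. By Cauchy--Schwarz, $\sum_i|\omega_iq_i-1/m|\le C\sqrt\zeta$. Since $q_i\ge\beta$ and $\sum_i\omega_i=1$, it follows that $|1-m^{-1}\sum_iq_i^{-1}|\le C\sqrt\zeta$. Thus $\theta$ solves \eqref{hdef} up to an error $C\sqrt\zeta$. The derivative of the left side of \eqref{hdef} is at least $c$ on $[1/M,M]$, and the claim follows for small $\zeta$.
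\end{proof}

\begin{lemma}\label{lem:stable}
Let $\gamma_2<1$ and $0<\epsilon\le1/(2M)$. W.h.p., $\tilde\lambda_1\le\ell^*+\epsilon$, and every $t$ with $\tilde\theta(t)\ge\ell^*-\epsilon$ satisfies $|\theta(t)-\theta^*|\le C\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Use (F1), and apply Lemma~\ref{lem:gordon} with tolerance $\zeta$ and $b=((\ell N_1)^{-1/2},-N_2^{-1/2})$. It shows that $\tilde\theta(t)\ge\ell$ implies $F(\omega,\ell)\ge1-C\zeta$. Let $\zeta$ be a small multiple of $\epsilon$. For $\ell=\ell^*+\epsilon$, this inequality contradicts \eqref{slope}. For $\ell=\ell^*-\epsilon$, it gives $F(\omega,\ell^*)\ge1-C\epsilon$, and \eqref{growth} applies.
\end{proof}

\subsection{The Top of the Sample Spectrum}

We also need to know that $\ell^*$ is reached. The edge of a Fisher spectrum is a classical subject \cite{Wachter,WY,ZBY}. We give a direct proof in the form required here.

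\begin{lemma}\label{lem:edge}
Let $\gamma_2<1$, and suppose Assumption~\ref{as:edge} holds. For every $\epsilon>0$, w.h.p.\ $\tilde\lambda_p\ge\ell^*-\epsilon$.
\end{lemma}

\begin{proof}
Take the pair $(\Lambda,I)$, assume $\epsilon\le1/(2M)$, and put $\ell=\ell^*-\epsilon/2$. By \eqref{slope},
\begin{equation}\label{toobig}
\max_\omega F(\omega,\ell)\ge1+c\epsilon .
\end{equation}
Let $W_1=\tilde K_1/\ell$, $W_2=\tilde K_2$ and $H=W_2-W_1$. W.h.p.\ $\|W_a\|\le C$ and $W_2\succeq cI$. If $H$ has $p$ eigenvalues at most $\delta$, then $\tilde\theta\ge\ell(1-\delta/c)$ on their eigenspace. Fix $\delta>0$ so small that this implies the claim.

It remains to exclude the event $\mathcal B$ that $H$ has fewer than $p$ such eigenvalues. We fix a small $\eta>0$ and then let $n$ be large. From here on, constants may depend on $\delta$ but not on $\eta$, while $o(1)$ refers to fixed $\eta$.

\emph{Step 1: resolvent identities.} Put $G=(H-\mathrm i\eta I)^{-1}$, $\Sigma_1=\Lambda/(\ell N_1)$ and $\Sigma_2=I/N_2$. Sign changes of the coordinates preserve the law of $H$, so $\E G=\diag(r_1,\dots,r_n)$, with $\im r_i\ge0$ and $|r_i|\le1/\eta$. Let $\mathcal J$ consist of $p$ indices with the smallest values of
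\[
s_i=\re r_i-\frac{\delta}{2\eta}\im r_i .
\]

On the set $\|Z_a\|\le C\sqrt n$, the matrices $G$ and $W_1G$ are $C\eta^{-2}n^{-1/2}$-Lipschitz functions of $(Z_1,Z_2)$ in operator norm. Apply (F4) to Lipschitz extensions of their scalar functionals. It follows that, w.h.p., each of $\tr\Sigma_1G$, $\tr\Sigma_2G$ and $N_1^{-1}\tr W_1G$ is within $\eta^2$ of its mean. A net of size $9^p=e^{o(n)}$ gives the same statement for the $\mathcal J\times\mathcal J$ block of $G$ in operator norm. Let $\mathcal E$ be the intersection of all the high-probability events listed so far. We show that $\mathcal E\cap\mathcal B$ is empty.

The matrix $W_a$ is a sum of $N_a$ terms $zz^\top$ with $z\sim N(0,\Sigma_a)$. For each such term, $\partial G/\partial z_j=-(-1)^aG(e_jz^\top+ze_j^\top)G$. Gaussian integration by parts gives
\[
\E\big[(1+(-1)^a\tr\Sigma_aG)\,W_aG\big]=N_a\Sigma_a\E G-(-1)^a\E[W_aG\Sigma_aG].
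\]
Put $u_a=1+(-1)^a\E\tr\Sigma_aG$. The variance of $\tr\Sigma_aG$ tends to zero, and $\|\Sigma_a\|=O(1/n)$. Hence, in operator norm,
\begin{equation}\label{SD}
u_a\E[W_aG]=N_a\Sigma_a\E G+o(1).
\end{equation}

\emph{Step 2: consequences of $\mathcal B$.} Suppose some outcome lies in $\mathcal E\cap\mathcal B$. For this outcome, let $G_0$ be obtained by applying $x\mapsto1/\max(x,\delta)$ to $H$, so that $cI\preceq G_0\preceq CI$. Fewer than $p=o(n)$ eigenvalues are at most $\delta$. Therefore $\tr\Sigma G=\tr\Sigma G_0+O(\eta)$ whenever $\|\Sigma\|\le C/n$.

Consequently $u_a=\bar u_a+O(\eta)$, where $\bar u_a=1+(-1)^a\tr\Sigma_aG_0$ is real. Taking the trace of \eqref{SD} for $a=1$ gives $\bar u_1(1+N_1^{-1}\tr W_1G_0)=1+O(\eta)$. Thus
\begin{equation}\label{ubounds}
c\le\bar u_1\le1-c,\qquad1\le\bar u_2\le C .
\end{equation}
Substitute \eqref{SD} into $\E[W_2G]-\E[W_1G]=I+\mathrm i\eta\,\E G$. This yields
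\[
\Big(\frac1{u_2}-\frac{\lambda_i}{\ell u_1}-\mathrm i\eta\Big)r_i=1+o(1)
\]
uniformly in $i$. In particular $|r_i|\ge c$.

The real symmetric matrix
\[
\re G-\frac\delta{2\eta}\im G=(H-\tfrac\delta2I)(H^2+\eta^2I)^{-1}
\]
has fewer than $p$ eigenvalues below some $c>0$. Its $\mathcal J\times\mathcal J$ block therefore has an eigenvalue at least $c$. That block is within $O(\eta)$ of $\diag(s_i)_{i\in\mathcal J}$, so $s_i>0$ for some $i\in\mathcal J$. By the choice of $\mathcal J$, the set $\mathcal I=\{i:s_i>0\}$ omits at most $p-1$ indices.

For $i\in\mathcal I$ we have $0\le\im r_i\le(2\eta/\delta)\re r_i$, and so $r_i=|r_i|(1+O(\eta))$. Write $d_i=\lambda_i/(\ell N_1)+1/N_2$. Then $\sum_id_ir_i=u_2-u_1$, and the omitted indices contribute $o(1)$ to this sum. We conclude that
\begin{equation}\label{certificate}
\frac1{|r_i|}=\frac1{\bar u_2}-\frac{\lambda_i}{\ell\bar u_1}+O(\eta)\quad(i\in\mathcal I),\qquad
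\sum_{i\in\mathcal I}d_i|r_i|=\bar u_2-\bar u_1+O(\eta).
\end{equation}

\emph{Step 3: contradiction.} Let $\omega$ be supported on $\mathcal I$, and put $x=\omega\cdot\lambda/\ell$. Since $\sum_i\omega_i/|r_i|>0$, equations \eqref{ubounds} and \eqref{certificate} give $x<1$. By Cauchy--Schwarz and the arithmetic--geometric mean inequality,
\[
\Big(\sum_i\sqrt{\omega_id_i}\Big)^2
\le\Big(\frac1{\bar u_2}-\frac x{\bar u_1}\Big)(\bar u_2-\bar u_1)+O(\eta)
\le(1-\sqrt x)^2+O(\eta).
\]
Hence $F(\omega,\ell)\le1+O(\sqrt\eta)$.

For a general $\omega$, move the mass outside $\mathcal I$ to an index in $\mathcal I\cap\{1,\dots,p\}$. This lowers $F$ by at most $C(\lambda_1-\lambda_p)+C\sqrt{p/n}=o(1)$. The same bound therefore holds for every $\omega$, which contradicts \eqref{toobig} when $\eta$ is small.
\end{proof}

\subsection{The Minimax Variance Ratio}

We now combine these estimates with Theorem~\ref{th:bayes}.

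\begin{theorem}\label{th:limit}(Sharp Limit)
Suppose Assumption~\ref{as:prop} holds, and fix $\epsilon>0$. There is $c'>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] For every rule $\hat T$, some pair in $\mathcal P(\lambda)$ satisfies
\[
\Prob\big(\theta_1(\hat T)\ge\theta^*+\epsilon\big)\le e^{-c'n}.
\]
If $n\le N_1+N_2+p$, both matrices of the pair can be taken with condition number at most $\lambda_1/\lambda_n$.
\item[(ii)] If Assumption~\ref{as:edge} also holds, then for every pair in $\mathcal P(\lambda)$ the output $T$ of Algorithm~\ref{alg} satisfies
\[
\Prob\big(\theta_p(T)\le\theta^*-\epsilon\big)\le e^{-c'n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume $\epsilon\le1$. We first choose $\tau$, and a leading eigenvector $t_*$ of $\tau X_1X_1^\top-X_2X_2^\top$, so that under $\pi_\tau$
\begin{equation}\label{single}
\theta(t_*)<\theta^*+\epsilon/2\qquad\text{w.h.p.}
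\end{equation}

If $\gamma_2<1$, take $\ell=\ell^*-\zeta$ and $\tau=N_2/(\ell N_1)$. The matrix is then a positive multiple of $\tilde K_1-\ell\tilde K_2$. Lemma~\ref{lem:edge} with $p=1$ shows that its largest eigenvalue is nonnegative w.h.p. Hence $\tilde\theta(t_*)\ge\ell$, and Lemma~\ref{lem:stable} gives \eqref{single} for small $\zeta$.

If $\gamma_2>1$, work in dimension $m$ with spectrum $\lambda^{[m]}$ and $\tau=0$. Let $t_*$ be orthogonal to the columns of $X_2$ and to $m-N_2-1$ auxiliary standard Gaussian vectors. These vectors have the law of class 1 images because $K_1=I$. Lemma~\ref{lem:null} then gives \eqref{single}.

Now let $\hat T$ be any rule in the dimension under consideration, and draw $t$ uniformly from the unit sphere of $\hat T$. This is a one-channel rule, and its value of $D$ is $\theta(t)$. By Theorem~\ref{th:bayes}, it also satisfies \eqref{single}. For the pairs \eqref{prior}, the function $\theta$ is $C$-Lipschitz on the unit sphere. So, given $\hat T$ and the pair, we have $\theta(t)\ge\theta_1(\hat T)-\epsilon/2$ with probability at least $(c\epsilon)^p$. Therefore
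\[
\Prob\big(\theta_1(\hat T)\ge\theta^*+\epsilon\big)\le(c\epsilon)^{-p}\,\Prob\big(\theta(t_*)\ge\theta^*+\epsilon/2\big).
\]
The right side is exponentially small because $p=o(n)$.

If $m=n$, some pair of the form \eqref{prior} has probability at most this prior average. If $m<n$, first transfer the bound to dimension $n$ by Lemma~\ref{lem:mask}. This is valid because the event $\{\theta_1\ge\theta^*+\epsilon\}$ is closed.

(ii) If $\gamma_2<1$, then $\tilde\theta\ge\tilde\lambda_p$ on $T$. Apply Lemmas~\ref{lem:stable} and~\ref{lem:edge} with a tolerance of order $\epsilon^2$. If $\gamma_2>1$, let $\mu$ be the spectrum of the retained pixels. By Lemma~\ref{lem:null}, w.h.p.\ $\theta\ge h(\mu,N_2/m)-\epsilon/2$ on $T$. Finally, $h(\mu,N_2/m)\ge\theta^*$ by (F2) and the monotonicity of $h$.
\end{proof}

\begin{remark}[Inexact optimization and shrinkage]
When $\gamma_2<1$, Lemmas~\ref{lem:stable} and~\ref{lem:edge} show that w.h.p.\ every $\epsilon$-maximizer of $\tilde\theta$ has true ratio within $C\sqrt\epsilon$ of $\theta^*$. An approximate optimizer is therefore enough. Conversely, part (i) covers the algorithms of \cite{TKJ} run on sample covariances, with any shrinkage, step sizes and stopping time. Such choices may help on particular pairs. They cannot raise the guarantee above $\theta^*$, even over well-conditioned pairs.
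\end{remark}

\section{Consequences for Imaging}\label{sec:imaging}

\subsection{Jeffreys divergence and AUC}

A random signal added to a background corresponds to $K_1\succeq K_2$, that is, to $\lambda_n\ge1$. Let $\mathrm{AUC}(T)$ denote the AUC of the likelihood ratio test applied to $Tg$.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as:prop} and~\ref{as:edge} hold.
\begin{itemize}
\item[(i)] If $\lambda_n\ge1$, or more generally if $\lambda_n\theta^*\ge1$, then
\[
\sup_{\hat T}\inf_{\mathcal P(\lambda)}\E J(\hat T)=p\Big(\theta^*+\frac1{\theta^*}-2+o(1)\Big).
\]
\item[(ii)] If $\lambda_n\ge1$ and $p$ is fixed, then
\[
\sup_{\hat T}\inf_{\mathcal P(\lambda)}\E\,\mathrm{AUC}(\hat T)=\Prob(\mathsf F_{p,p}\le\theta^*)+o(1),
\]
where $\mathsf F_{p,p}$ is a ratio of two independent $\chi^2_p$ variables.
\end{itemize}
Algorithm~\ref{alg} attains both values asymptotically.
\end{corollary}

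\begin{proof}
(i) Since $\theta^*\ge\lambda_n$, the hypothesis gives $\theta^*\ge1$. For the pair in Theorem~\ref{th:limit}(i), w.h.p.\ all $\theta_j(\hat T)$ lie in $[1/\theta^*,\theta^*+\epsilon]$. On this interval $\theta+1/\theta$ is largest at the right endpoint, which gives the upper bound. Theorem~\ref{th:limit}(ii) gives the lower bound. The exceptional events are negligible because $J/p$ is bounded.

(ii) The AUC is nondecreasing in each $\theta_j\ge1$. To see this, use coordinates in which the channelized pair is $(\diag(\theta_j),I)$. Replace $v_j$ by $\sqrt\rho\,v_j+\sqrt{1-\rho}\,\xi$, where $\rho\in[0,1]$ and $\xi$ is an independent standard Gaussian variable. This changes $\theta_j$ to $1+\rho(\theta_j-1)$, and it cannot raise the optimal ROC curve. If all $\theta_j$ equal $\theta\ge1$, the optimal statistic is $\|v\|^2$, whose AUC is $\Prob(\mathsf F_{p,p}\le\theta)$. Now apply Theorem~\ref{th:limit}.
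\end{proof}

For $p=1$ and $\lambda_n\ge1$, both $J$ and $\mathrm{AUC}=\frac2\pi\arctan\sqrt D$ are increasing functions of $D$. Theorem~\ref{th:exact} then gives their minimax values exactly whenever $n>N_2$.

\subsection{Examples in closed form}

{\bf One signal direction.} Let $\lambda=(\kappa,1,\dots,1)$ with $\kappa>1$, and let $p=1$ and $\gamma_2<1$. By symmetry, $\omega^*$ is constant on the last $n-1$ coordinates. For such vectors, with $\theta=\omega\cdot\lambda\in[1,\kappa]$, the function $\sqrt\ell\,F$ converges uniformly to
\[
\sqrt\theta+\sqrt{(\kappa-\theta)(\gamma_1+\gamma_2\ell)/(\kappa-1)} .
\]
Maximizing over $\theta$ and solving $F=1$ gives
\[
\theta^*\to\max\Big\{1,\ \frac{\kappa(\kappa-1-\gamma_2\kappa)}{\kappa-1+\gamma_1}\Big\}.
\]
The limit exceeds $1$ exactly when
\[
\kappa>\frac{1+\sqrt{\gamma_1+\gamma_2-\gamma_1\gamma_2}}{1-\gamma_2},
\]
and in that case $\ell^*\theta^*\to\kappa^2$. This is the threshold at which a sample eigenvalue leaves the bulk \cite{NS,WY}. Theorem~\ref{th:limit} shows that below it no rule can guarantee a useful channel.

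For a numerical illustration, take $50\times50$ images, $30{,}000$ images per class, and $\kappa=2$. The limiting formulas give $\theta^*=20/13$ and $\ell^*=13/5$. With known covariances the best channel has $J=0.5$. The learned channel shows $J\approx0.98$ on the training set but has true value $J\approx0.19$, and the latter is the minimax value.

\medskip
{\bf A broadband signal.} Let half of the eigenvalues equal $\kappa>1$ and half equal $1$, and let $N_1=N_2=N$. By \eqref{hdef}, $\theta^*\to1$ if $N\le n/4$. At $N=n/2$ it equals the geometric mean $\sqrt\kappa$. As $N/n\uparrow1$ it approaches the arithmetic mean $(1+\kappa)/2$.

\medskip
{\bf Contrast in both directions.} The hypothesis of Corollary~\ref{cor}(i) cannot simply be removed. Let half of the eigenvalues equal $\kappa>1$ and half equal $1/\kappa$, with $N_1=N_2=n/2$ and $p=1$. Then $h(\lambda,1/2)=1$. By Lemma~\ref{lem:null}, Algorithm~\ref{alg} gives $J\to0$ in probability with either ordering of the classes.

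Instead, keep $3n/4$ pixels. By (F2), their spectrum $\mu$ has at least $n/4$ entries equal to $\kappa$. At $\theta=1$, the left side of \eqref{hdef} is then strongly convex in $\beta$ and equals $1$ at $\beta=1$. It cannot be close to $1$ at both $\beta=1/3$ and $\beta=2/3$. The training set is large enough to form the null direction of Lemma~\ref{lem:null} for either value of $\beta$. Choosing between the two at random keeps $\E J$ bounded away from zero.

\section{Conclusion}

We have identified the best variance contrast that learned channels can guarantee for a given generalized spectrum. For $n\ge N_2+p$ the answer is exact at every sample size. In proportional dimension it is given by a scalar equation or a concave maximization. A truncated sample FK transform attains it in both cases, even though the Hunt--Stein theorem is unavailable. The reason is that the constraint $K_1^{-1}+\tau K_2^{-1}=I$ reduces the posterior to a model with one data matrix, whose leading eigenspace is stochastically optimal.

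Our results assume Gaussian classes with a known common mean. They do not give the minimax Jeffreys divergence when both ends of the spectrum compete. For $N_2>n$, they also leave open the joint optimum for several distinct outlying eigenvalues and the case of $p$ proportional to $n$.

\end{document}
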